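# Covering the Complement of a Polyhedron in Finite Time: Optimal Bounds for Shake-and-Bake from Any Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a finite-time coverage guarantee for the Complement Shake-and-Bake algorithm of Chan, Diamant and Mahmood. Suppose that a polytope in $\mathbb R^n$ lies between concentric balls of radii $r$ and $R$, and that the chain starts on one facet at distance $d_0$ from the others. A region of the complement with limiting probability $\Pi(\mathcal A)$ receives probability at least $(1-\delta)\Pi(\mathcal A)$ after
$$O\!\left(\frac{R^2}{r^2}\Big[n^2\log\frac1\delta+n\log\frac{eR}{d_0}+\log\frac1{\Pi(\mathcal A)}\Big]\right)$$
iterations, whatever the number of facets. Starting exponentially close to a corner, or targeting an exponentially rare region, therefore does not change the order of the bound. Examples show that each of the three terms is necessary.

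## 1 Introduction

Random walks are a standard way to sample from high-dimensional sets, and their value depends on how long they must be run. For the interior of a convex set there is a well-developed theory. Hit-and-Run, for example, mixes in polynomial time even when started near a corner (Lovász and Vempala, 2006).

Less is known about the boundary. The Shake-and-Bake (SB) chains of Boender et al. (1991) converge to the uniform distribution on the boundary of a polytope. Comets et al. (2009) prove exponential convergence for the Running variant, with constants that depend on the domain. Dieker and Vempala (2015) obtain a polynomial bound under a curvature assumption that excludes all polytopes. Janković et al. (2026) list an explicit rate on polytopes as an open problem and trace it to Romeijn (1991).

Chan et al. (2020) extended SB to the complement of a bounded polyhedron. Their main theorem says that a region of the complement with positive volume has positive probability in the limit of infinitely many iterations. It bounds neither this probability nor the time needed to approach it. In this paper, we bound both and determine the worst-case order of the time.

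### 1.1 Motivating task

Complement SB was designed to supply infeasible examples to a classifier that learns a hidden feasible set. Such a classifier can fail in regions that the sampler underrepresents. In high dimension, even a moderately large region may have exponentially small probability, so a small additive error says little about it. We need a relative guarantee. We also need it from a single initial point, since a user rarely has a nearly uniform boundary sample in advance.

### 1.2 Contributions

Write $\rho=R/r$, and let $H$ be the cost of the start, which equals $n\log(eR/d_0)$ for a fixed initial point. Theorem 1 gives relative coverage after
$$O\big(\rho^2[\,n^2\log(1/\delta)+H+\log(1/\Pi(\mathcal A))\,]\big)$$
iterations. It applies to the Original SB chain used by Chan et al. (2020) and to the Running SB chain, without modifying either. Theorem 3 gives a matching lower bound for each term.

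A spectral gap alone does not give this result. The gap can be as small as order $(n\rho)^{-2}$, so the usual spectral estimate multiplies both $H$ and $\log(1/\Pi(\mathcal A))$ by $n^2\rho^2$. We save a factor of $n^2$ on both terms by showing that very small boundary sets have conductance of order at least $1/\rho$, independently of the dimension (Theorem 2). This also improves the bound of Dieker and Vempala (2015) on their own class of bodies. For curvature at most $\kappa$, diameter $D$ and initial density at most $e^H$, they obtain total variation error $\delta$ after $O(\kappa^2D^2n^2[\log(1/\delta)+H])$ steps. We need $O(\kappa^2D^2[n^2\log(1/\delta)+H])$.

The proof applies planar inequalities to random slices of the body and combines them with optimal transport. Deriving isoperimetry from a transport map goes back to Gromov (1986), and Fernandez (2026) uses mass transport to study small sets for coordinate Hit-and-Run. We borrow from Lu (2026) the idea of pairing a Gaussian velocity with the Brenier displacement and controlling the result by an entropy inequality. The use of small-set expansion to accelerate mixing follows Lovász and Kannan (1999) and Goel et al. (2006).

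## 2 Preliminaries

Let $n\ge2$ and let $\mathcal X\subset\mathbb R^n$ be compact and convex, with $B(0,r)\subseteq\mathcal X\subseteq B(0,R)$ and $\rho=R/r$. We write $\mu_n$ for volume, $\sigma$ for surface measure on $\mathrm{bd}(\mathcal X)$, and $\Sigma$ for the total surface area. The uniform distributions on $\mathcal X$ and $\mathrm{bd}(\mathcal X)$ are $\bar\mu$ and $\bar\sigma$. The outer unit normal $\nu(w)$ exists almost everywhere and satisfies
$$w\cdot\nu(w)\ge r,\qquad \int w\cdot\nu\,d\sigma=n\mu_n(\mathcal X).$$
The letters $c,C$ denote positive universal constants, and $f\lesssim g$ means $f\le Cg$. Let $\kappa_n$ be the volume of the unit ball and put $e_n=2\kappa_{n-1}/(n\kappa_n)$. This is the mean absolute value of a coordinate of a uniform unit vector, so $1/\sqrt{2n}\le e_n\le1/\sqrt n$.

For a chord with endpoints $a,b$, let $c_a,c_b$ be the cosines of its acute angles with the normals at $a,b$. From $a$, an SB chain draws an inward direction and proposes the other endpoint $b$ of the resulting chord. *Running SB* uses the direction density $c_a/\kappa_{n-1}$ and always moves. *Original SB* uses the uniform density $e_n/\kappa_{n-1}$ and moves with probability $c_a/(c_a+c_b)$.

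Let $P$ be the transition operator of the chosen variant and let $Q(da,db)=\bar\sigma(da)P(a,db)$. For Running SB, $Q$ equals
$$Q_0(da,db)=\frac{c_ac_b}{\kappa_{n-1}|a-b|^{n-1}}\,\bar\sigma(da)\,\sigma(db).$$
For Original SB, $Q=e_n(c_a+c_b)^{-1}Q_0$ off the diagonal. Both measures are symmetric, so $P$ is self-adjoint on $L^2(\bar\sigma)$. Norms, inner products and densities on the boundary refer to $\bar\sigma$.

Put $s=s_*=2$ for Running SB. For Original SB, put $s=2+\sqrt n(c_a+c_b)$ and $s_*=4\sqrt n$. In both cases,
$$Q\ge \frac{Q_0}{2s},\qquad 2\le s\le s_*,\qquad Q_0\{\sqrt n\,c_a>t\mid a\}\le e^{-t^2/4}. \tag{1}$$
The last inequality follows from $Q_0\{c_a>t\mid a\}=(1-t^2)^{(n-1)/2}$ for $0\le t\le 1$.

For a planar convex body $\mathcal C$, let $\Lambda_{\mathcal C}$ be the measure (angle) $\times$ (offset) on directed lines meeting $\mathcal C$. In terms of the entry and exit points,
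$$d\Lambda_{\mathcal C}=\frac{[\nu(a)\cdot(a-b)]\,[\nu(b)\cdot(b-a)]}{|a-b|^3}\,\sigma(da)\,\sigma(db). \tag{2}$$
Each marginal is twice arc length. Let $E$ be a uniformly random two-dimensional subspace of $\mathbb R^n$. A uniform direction in $E$ is uniform in $\mathbb R^n$, so Fubini's theorem gives the classical slicing identity (see Santaló, 1976)
$$\mathbb E\int_{E^\perp}\Lambda_{\mathcal X\cap(y+E)}\,dy=\pi e_n\Sigma\,Q_0 . \tag{3}$$

We use optimal transport in the following form.

**Lemma 1** (Brenier (1991); McCann (1997)). *Let $J>0$ be a probability density with respect to $\bar\mu$. There are smooth maps $T_j:\mathbb R^n\to\mathcal X$ with symmetric positive semidefinite derivatives such that $\det DT_j\to J$ almost everywhere on $\mathcal X$.*

The cited works give a convex $\psi$ whose gradient sends $J\bar\mu$ to $\bar\mu$ and whose Alexandrov Hessian has determinant $J$ almost everywhere. Extend $\psi$ from $\mathrm{int}(\mathcal X)$ as the supremum of its tangent affine functions, so that all its gradients lie in $\mathcal X$. The maps $T_j$ are the gradients of its mollifications. Their derivatives converge almost everywhere to the Alexandrov Hessian, by Lebesgue differentiation of the Hessian measure.

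## 3 Covering the complement of a polyhedron

Algorithm 1 restates the sampler of Chan et al. (2020). We count every pass as an iteration, whether or not its move is accepted.

> **Algorithm 1** Complement Shake-and-Bake
>
> **Require:** An SB variant; scale densities $p_\xi(\cdot\mid\theta,w)$ on $(0,\infty)$; a point $w_0\in\mathrm{bd}(\mathcal X)$.
>
> **for** $i=0,1,2,\dots$ **do**
> 1. Draw an inward direction $\theta_i$ at $w_i$ and a scale $\xi_i\sim p_\xi(\cdot\mid\theta_i,w_i)$.
> 2. Output $x_i=w_i-\xi_i\theta_i$.
> 3. Obtain $w_{i+1}$ by an SB step from $w_i$ in direction $\theta_i$.

Let $\Pi$ be the law of $x_0$ when $w_0\sim\bar\sigma$. We say that the start has *cost at most $H$* in either of two cases:

- $\mathcal X$ is a polytope, $w_0$ is a fixed point on exactly one facet, and $n\log(eR/d_0)\le H$, where $d_0$ is the distance from $w_0$ to the other facets.
- $\mathcal X$ is any convex body and $w_0$ has density at most $e^H$.

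**Theorem 1.** *There is a universal constant $C$ such that the following holds for both variants and every $p_\xi$. Suppose that the start has cost at most $H$, that $0<\delta\le1/2$, and that $\mathcal A\subseteq\mathbb R^n\setminus\mathcal X$ is measurable with $\Pi(\mathcal A)>0$. If*
$$N\ge C\rho^2\Big(n^2\log\frac1\delta+H+\log\frac1{\Pi(\mathcal A)}\Big), \tag{4}$$
*then*
$$\mathbb P\{x_N\in\mathcal A\}\ge(1-\delta)\,\Pi(\mathcal A). \tag{5}$$
*For Running SB we also have $\mathbb P\{x_N\in\mathcal A\}\le(1+\delta)\Pi(\mathcal A)$. For both variants, the law of $x_N$ is within $\delta$ of $\Pi$ in total variation once $N\ge C\rho^2(n^2\log(1/\delta)+H)$.*

The next result bounds $\Pi(\mathcal A)$ geometrically. Together with Theorem 1, it recovers the theorem of Chan et al. (2020) for all sets of positive volume, including those with empty interior.

**Proposition 1.** *If $p_\xi$ is everywhere positive, then $\Pi(\mathcal A)>0$ for every $\mathcal A\subseteq\mathbb R^n\setminus\mathcal X$ with $\mu_n(\mathcal A)>0$. If $p_\xi=\mathrm{Exp}(\lambda)$ and $\mathcal A\subseteq B(0,R')\setminus\mathcal X$, then*
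$$\Pi(\mathcal A)\ge\frac{\lambda r\,e^{-\lambda R'}}{n^2}\Big(\frac r{R'}\Big)^{n-1}\frac{\mu_n(\mathcal A)}{\mu_n(\mathcal X)} .$$

*Proof.* In both variants the direction density is at least $e_n|\theta\cdot\nu(w)|/\kappa_{n-1}$. Passing from $(\xi,\theta)$ to $x=w-\xi\theta$ contributes a factor $|x-w|^{1-n}$. Moreover, $|\theta\cdot\nu(w)|\,|x-w|^{1-n}\sigma(dw)$ is the element of solid angle at $x$. The density of $\Pi$ at $x\notin\mathcal X$ is therefore at least
$$\frac{e_n}{\kappa_{n-1}\Sigma}\int p_\xi(|x-w|\mid\theta,w)\,d\theta .$$
Here $\theta$ ranges over rays from $x$ that meet $B(0,r)$, and $w$ is the point where the ray enters $\mathcal X$. These rays have solid angle at least $\kappa_{n-1}(r/|x|)^{n-1}$ and satisfy $|x-w|\le|x|$. Both claims follow, using $e_n\ge1/n$ and $\Sigma\le n\mu_n(\mathcal X)/r$. $\square$

The rest of this section proves Theorem 1.

### 3.1 Chords in the plane

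Let $\mathcal C$ be a planar convex body.

**Lemma 2.** *Suppose $B(0,1)\subseteq\mathcal C$. Parametrize $\mathrm{bd}(\mathcal C)$ by the polar angle $\alpha$, and write its polar radius as $1/g(\alpha)$. Let $\alpha'=\alpha+\pi+\beta$ and $G=g(\alpha)+g(\alpha')$. Where $|\beta|\le G/4$, the density of $\Lambda_{\mathcal C}$ with respect to $d\alpha\,d\alpha'$ is at least $1/(4G)$.*

*Proof.* Let $a,b$ be the two boundary points and put $\eta_a=\nu(a)/(a\cdot\nu(a))$, so that $|\eta_a|\le1$. Since $d\alpha=(a\cdot\nu(a))|a|^{-2}\sigma(da)$, formula (2) gives the density
$$(1-\eta_a\cdot b)(1-\eta_b\cdot a)\,\frac{|a|^2|b|^2}{|a-b|^3}.$$
The component of $\eta_a$ along $a/|a|$ is $g(\alpha)$. Also $G\le2$, so $\cos\beta\ge7/8$. Hence
$$1-\eta_a\cdot b\ge\big(g(\alpha')+g(\alpha)\cos\beta-|\beta|\big)|b|\ge G|b|/2 .$$
Similarly, $1-\eta_b\cdot a\ge G|a|/2$. Finally, $|a-b|\le|a|+|b|=G|a||b|$. $\square$

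For a Borel set $S\subseteq\mathrm{bd}(\mathcal C)$ and an interior point $z$, let $\omega_z(S)$ be the fraction of rays from $z$ that exit through $S$.

**Lemma 3.** *If $z$ has distance $d$ from $\mathrm{bd}(\mathcal C)$, then $d\min\{\omega_z(S),\omega_z(S^c)\}\lesssim\Lambda_{\mathcal C}(S\times S^c)$.*

*Proof.* Both sides scale linearly, so assume that $z=0$, $d=1$ and $(1,0)\in\mathrm{bd}(\mathcal C)$. Put $F=\Lambda_{\mathcal C}(S\times S^c)$ and identify $S$ with a set of angles. The function $g$ of Lemma 2 is the gauge of $\mathcal C$ on the unit circle, so it is 1-Lipschitz. Since $\mathcal C\subseteq\{x_1\le1\}$,
$$h(\alpha):=g(\alpha)+g(\alpha+\pi)\ge|\cos\alpha| .$$

Let $I_\alpha$ be the union of the two open arcs of length $h(\alpha)/10$ centered at $\alpha$ and $\alpha+\pi$. Let $q,q'$ be the fractions of these arcs occupied by $S$, and put $m(\alpha)=(q+q')/2$. The function $m$ is continuous and $\pi$-periodic. Between the two arcs we have $0.9h\le G\le1.1h$ and $|\beta|\le h/10$. Lemma 2 gives
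$$\Lambda_{\mathcal C}\big((S\cap I_\alpha)\times S^c\big)\ge\frac1{5h}\Big(\frac h{10}\Big)^2\big[q(1-q')+q'(1-q)\big]\ge\frac{h\,m(1-m)}{250}. \tag{6}$$

If $m(\alpha)\le1/2$, the angular length $hm/5$ of $S\cap I_\alpha$ is at most 100 times the left side of (6). Working modulo $\pi$, cover the compact set $\{m\le1/2\}$ by finitely many $I_\alpha$ centered in it, with no point covered more than twice. It follows that $S\cap\{m\le1/2\}$ has length at most $200F$. By symmetry, so does $S^c\cap\{m\ge1/2\}$.

By (6), $m(\alpha)=1/2$ forces $|\cos\alpha|\le1000F$. The set $\{|\cos\alpha|>1000F\}$ is connected modulo $\pi$, so $m-1/2$ has constant sign on it. Its complement has length $O(F)$. Thus one of $S,S^c$ has angular length $O(F)$. $\square$

**Lemma 4.** *For every disc $W$ of radius $t$,*
$$\int_{\mathcal C\cap W}\min\{\omega_x(S),\omega_x(S^c)\}\,dx\lesssim t\,\Lambda_{\mathcal C}(S\times S^c).$$

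*Proof.* Choose coordinates in which a diameter of $\mathcal C$ joins $(0,0)$ to $(D,0)$. For $0<y<D$, let $\ell(y)\le D$ be the length of the vertical section at $y$. Then $\mathcal C$ contains a right isosceles triangle with legs $\ell(y)/2$ and right angle at $(y,0)$. Its incenter is within $\ell(y)/2$ of $(y,0)$ and at least $\ell(y)/7$ from $\mathrm{bd}(\mathcal C)$.

Let $Y$ be the set of first coordinates of $\mathrm{int}(\mathcal C)\cap W$. Vitali's covering lemma gives points $y_i\in Y$, with $\ell_i=\ell(y_i)$, such that the intervals $[y_i-\ell_i,y_i+\ell_i]$ are disjoint and every $y\in Y$ has an $i$ with $\ell(y)\le2\ell_i$ and $|y-y_i|\le3\ell_i$. If $z_i$ are the corresponding incenters, the discs $B_i=B(z_i,6\ell_i)$ cover $\mathrm{int}(\mathcal C)\cap W$. Since $Y$ has diameter at most $2t$, disjointness gives $\sum_i\min\{\ell_i,t\}\le2t$.

Fix $i$ and consider the lines that meet $B_i\cap\mathcal C$. Under $\Lambda_{\mathcal C}$, their exit point $b$ has density $\int c_b\,d\theta$ with respect to arc length, where the integral is over the directions of such lines through $b$. Put $h=\nu(b)\cdot(b-z_i)\ge\ell_i/7$.

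- If $|b-z_i|\le12\ell_i$, the density is at most 2.
- Otherwise, the directions span an angle $O(\ell_i/|b-z_i|)$, and $c_b\le2(h+6\ell_i)/|b-z_i|$.

In both cases the density is $O(\ell_ih/|b-z_i|^2)$, while $\omega_{z_i}$ has density $h/(2\pi|b-z_i|^2)$.

Let $S_i$ be whichever of $S,S^c$ has smaller $\omega_{z_i}$-measure. By this comparison and Lemma 3, the lines that meet $B_i\cap\mathcal C$ and exit through $S_i$ have measure $O(\Lambda_{\mathcal C}(S\times S^c))$. Each meets $B_i\cap W$ in length $O(\min\{\ell_i,t\})$. Therefore
$$\int_{\mathcal C\cap W\cap B_i}\omega_x(S_i)\,dx\lesssim\min\{\ell_i,t\}\,\Lambda_{\mathcal C}(S\times S^c).$$
Summing over $i$ finishes the proof. $\square$

The last planar estimate will rule out nearly periodic behavior.

**Lemma 5.** *If $\mathcal C$ contains a disc of radius $r'$ and has diameter at most $2R$, then for bounded $f$,*
$$\int(f(a)+f(b))^2\,d\Lambda_{\mathcal C}\gtrsim(r'/R)^2\int f(a)^2\,d\Lambda_{\mathcal C}.$$

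*Proof.* First suppose $B(0,1)\subseteq\mathcal C\subseteq B(0,2)$. The density in Lemma 2 is then at least $1/8$ for $|\beta|\le1/4$. By Parseval's identity,
$$\int\!\!\int_{|\beta|\le1/4}(f(\alpha)+f(\alpha+\pi+\beta))^2\,d\beta\,d\alpha=\sum_{j\in\mathbb Z}\Big(1+(-1)^j\frac{\sin(j/4)}{j/4}\Big)|\hat f_j|^2\gtrsim\int f^2d\alpha,$$
where the fraction equals 1 at $j=0$. Arc length is at most $4\,d\alpha$, so the inequality holds with a universal constant.

By John's theorem, a general $\mathcal C$ is an affine image of such a body. The singular values $m_1\ge m_2$ of the map satisfy $m_1\le R$ and $m_2\ge r'/2$. The numerator of (2), including the arc length elements, is a product of two determinants. The map therefore multiplies (2) by at least $(m_1m_2)^2/m_1^3$. It multiplies arc length by at most $m_1$. The ratio of these factors is $(m_2/m_1)^2$. $\square$

### 3.2 Escaping from small sets

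We return to $\mathbb R^n$ and fix a Borel set $S\subseteq\mathrm{bd}(\mathcal X)$. For an interior point $x$, let $x^v$ be the exit point of the ray from $x$ in direction $v$. Below, $\theta$ is a uniform unit vector and $v$ has the standard Gaussian law $\gamma$. Define
$$u(x)=\mathbb P\{x^\theta\in S\},\qquad U=\{u>1/2\},\qquad F=Q_0(S\times S^c),\qquad\varepsilon=\frac{R\,\Sigma F}{\mu_n(\mathcal X)} .$$
We first show that if few chords leave $S$, then most interior points see mainly $S$ or mainly $S^c$.

**Lemma 6.** *For every $t>0$,*
$$\int\mathbb P\{\mathbf 1_S(x^\theta)\ne\mathbf 1_U(x),\ |x\cdot\theta|\le t\}\,d\bar\mu(x)\lesssim\Big(\frac tR+\frac1{\sqrt n}\Big)\frac{\varepsilon}{\sqrt n}.$$
*In particular, $\int|u-\mathbf 1_U|\,d\bar\mu\lesssim\varepsilon/\sqrt n$.*

*Proof.* Fix $x$ and a direction $\theta$ in the stated event. Draw an independent uniform $\theta'$, let $E=\mathrm{span}(\theta,\theta')$, and let $x_E$ be the projection of $x$ on $E$.

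With probability at least $1/2$, we have $\mathbf 1_S(x^{\theta'})=\mathbf 1_U(x)$. The component of $x_E$ orthogonal to $\theta$ has second moment at most $R^2/(n-1)\le2R^2/n$. Hence $|x_E|\le t':=t+4R/\sqrt n$ with probability at least $7/8$. The integrand is therefore at most
$$\tfrac83\,\mathbb P\{\mathbf 1_S(x^\theta)\ne\mathbf 1_S(x^{\theta'}),\ |x_E|\le t'\}.$$
Given $E$, each of $\theta,\theta'$ is uniform on its unit circle. The conditional probability of disagreement is thus at most $2\min\{\omega_x(S),\omega_x(S^c)\}$, computed in the slice $\mathcal X\cap(x+E)$.

In each slice, the condition $|x_E|\le t'$ describes a disc of radius $t'$. Lemma 4 and (3) bound the integral by $Ct'e_n\Sigma F/\mu_n(\mathcal X)$, which is the first claim. Taking $t=R$ gives the second. $\square$

Next comes an approximate divergence theorem for $S$.

**Lemma 7.** *Let $V$ be a smooth vector field with $|V|\le2R$ on $\mathcal X$. Put*
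$$\mathcal V_x=\{v:x^v\in S,\ |v\cdot V(x)|<6R\},\qquad\vartheta(x)=\mathbb P\{|v\cdot V(x)|<6R\}.$$
*Then $0.99\le\vartheta\le1$, $u(x)-0.01\le\gamma(\mathcal V_x)\le u(x)$, and*
$$\left|\int\mathbb E\big[\mathbf 1_{\mathcal V_x}\,v^{\mathsf T}DV(x)v\big]\,d\bar\mu-\frac1{\mu_n(\mathcal X)}\int_S\vartheta\,V\cdot\nu\,d\sigma\right|\le6\varepsilon .$$

*Proof.* The first two claims follow from $\mathbb P\{|v_1|\ge3\}<0.01$.

Give directed chords with velocity $v$ the measure $\mathfrak m=|v|\,dy\,\gamma(dv)$, where $y\in v^\perp$ is the offset. In terms of the entry point $a$ or the exit point $b$,
$$\mathfrak m=(v\cdot\nu(a))_-\,\sigma(da)\,\gamma(dv)=(v\cdot\nu(b))_+\,\sigma(db)\,\gamma(dv).$$
Its $(a,b)$-marginal is $\Sigma Q_0/\sqrt{2\pi}$.

Let $\chi$ be truncation to $[-6R,6R]$. Along a chord traversed at velocity $v$, the function $\chi(v\cdot V)$ is Lipschitz, with derivative $\mathbf 1\{|v\cdot V|<6R\}\,v^{\mathsf T}DVv$ almost everywhere. So $\mu_n(\mathcal X)$ times the first integral equals
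$$\int\mathbf 1_S(b)\big[\chi(v\cdot V(b))-\chi(v\cdot V(a))\big]\,d\mathfrak m .$$
Replacing $\mathbf 1_S(b)$ by $\mathbf 1_S(a)$ in the second term changes this by at most $12R\Sigma F/\sqrt{2\pi}\le6R\Sigma F$. After the replacement, the expression is $\int_S\mathbb E[(v\cdot\nu)\chi(v\cdot V)]\,d\sigma$. Gaussian integration by parts turns this integrand into $\vartheta\,V\cdot\nu$. $\square$

**Theorem 2.** *There is a universal $C_0$ such that, if $0<\bar\sigma(S)=e^{-L}\le1/2$, then*
$$\frac{Q_0(S\times S^c)}{\bar\sigma(S)}\gtrsim\frac{\min\{L,\sqrt n\}}{n\rho},\qquad\text{and}\qquad\frac{Q_0(S\times S^c)}{\bar\sigma(S)}\gtrsim\frac1\rho\quad\text{when }L\ge C_0n .$$

*Proof.* Put $m=\bar\mu(U)$ and $k=\int_Sw\cdot\nu\,d\sigma/(n\mu_n(\mathcal X))\in[0,1]$. We first prove three estimates, with no restriction on $\bar\sigma(S)$:
$$k\lesssim m+\varepsilon/n, \tag{7}$$
and, when $0<m\le1/2$,
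$$m\min\{\log(1/m),\sqrt n\}\lesssim\varepsilon, \tag{8}$$
$$m^{1-1/(2n)}\lesssim k+\varepsilon/n . \tag{9}$$

For (7), take $V(x)=x$ in Lemma 7. This gives
$$0.99\,nk\le6\varepsilon+nm+\int_{U^c}\mathbb E[\mathbf 1_{\mathcal V_x}|v|^2]\,d\bar\mu .$$
Condition on $|v|$ and apply Lemma 6 with $t=6R/|v|$. The last integral is at most $C\,\mathbb E[|v|+|v|^2/\sqrt n]\,\varepsilon/\sqrt n\lesssim\varepsilon$. This proves (7).

The other two estimates use a Gaussian inequality. If $G$ is symmetric positive definite and $\gamma(\mathcal V)=q$, then
$$\mathbb E[\mathbf 1_{\mathcal V}\,v^{\mathsf T}(G-I)v]\ge q\log\det G-2q\log(1/q). \tag{10}$$
This follows from $\mathbb E\exp(-v^{\mathsf T}(G-I)v/2)=(\det G)^{-1/2}$ by restricting to $\mathcal V$ and applying Jensen's inequality. Let $T_j$ be the maps of Lemma 1 for the density
$$J=m^{-1/2}\ \text{ on }U,\qquad J=(1+\sqrt m)^{-1}\ \text{ on }U^c .$$

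For (8), take $V=T_j-x$ and put $\ell=\log(1/m)\ge\log2$. Convexity gives $V\cdot\nu\le0$ on the boundary. So the integrand $I_j(x)=\mathbb E[\mathbf 1_{\mathcal V_x}v^{\mathsf T}(DT_j-I)v]$ satisfies $\int I_j\,d\bar\mu\le6\varepsilon$. It also satisfies $I_j\ge-n$.

On $U$, we have $q=\gamma(\mathcal V_x)\ge0.49$ and $q\log(1/q)\le1-q\le1.01-u$. On $U^c$, we have $q\le u$, $J\ge1/2$ and $q\log(1/q)\le q\log(100/m)+m/100$. By (10), almost everywhere,
$$\liminf_jI_j\ge\begin{cases}\ell/5-2(1-u)&\text{on }U,\\-C\ell u-m/50&\text{on }U^c.\end{cases}$$
Fatou's lemma and Lemma 6 give $m\ell/6\le6\varepsilon+C\ell\varepsilon/\sqrt n$. This proves (8).

For (9), take $V=T_j$. Since $T_j(w)\cdot\nu\le w\cdot\nu$, the boundary term in Lemma 7 is at most $nk$. The interior integrand is nonnegative. At almost every point of $U$, for large $j$, apply (10) to $G=e\,DT_j/(\det DT_j)^{1/n}$. This gives
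$$\mathbb E[\mathbf 1_{\mathcal V_x}v^{\mathsf T}Gv]\ge q\big(n-2\log(1/q)\big)\ge n/8 .$$
Fatou's lemma now yields $\frac n{8e}\,m^{1-1/(2n)}\le nk+6\varepsilon$, which is (9).

It remains to pass to surface measure. Put $\beta=r\Sigma/(n\mu_n(\mathcal X))\le1$, so that
$$k\ge\beta\bar\sigma(S),\qquad\varepsilon=\beta n\rho F .$$
The function $\varphi(t)=t\min\{\log(e/t),\sqrt n\}$ is nondecreasing on $[0,1]$, and $\varphi(t)/t$ is nonincreasing. If $m\le1/2$, then (7) and (8) give
$$\beta\varphi(\bar\sigma(S))\le\varphi(k)\lesssim\varphi(m)+\varepsilon/\sqrt n\lesssim\varepsilon .$$
Thus $\varphi(\bar\sigma(S))\lesssim n\rho F$, which gives the first claim. If $m>1/2$, the same argument applies to $S^c$ and gives $n\rho F\gtrsim\varphi(1/2)\gtrsim1$. This implies both claims, because $\bar\sigma(S)\le1/n$ when $L\ge n$.

For the second claim when $m\le1/2$, fix a large universal $C'$. If $m\le e^{-C'n}$, then (9) gives $m\lesssim e^{-C'/2}(k+\varepsilon/n)$. Substituting in (7) and absorbing the multiple of $k$, we get $k\lesssim\varepsilon/n$, and hence $\bar\sigma(S)\lesssim\rho F$. If $m>e^{-C'n}$, then (8) gives
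$$n\rho F\ge\varepsilon\gtrsim e^{-C'n}\ge n\bar\sigma(S)\qquad\text{for }L\ge(C'+1)n .$$
Take $C_0=C'+1$. $\square$

### 3.3 From escape to coverage

Theorem 2 concerns $Q_0$, while Original SB may accept a chord with very small probability. The next lemma compensates for this by using exponents close to 1. For $1<p\le2$ and $x,y\ge0$, put $\Gamma=1+(p-1)s_*$ and
$$\Psi(x,y)=\frac{x^p-y^p-py^{p-1}(x-y)}{p-1}=p\int_y^x(x-t)t^{p-2}\,dt\ge0 .$$

**Lemma 8.** *Let $g,h\ge0$ be bounded, with $\|h\|_p^p\le\|g\|_p^p=Z$. Let $t_0\ge0$ satisfy $\int\min\{g,t_0\}^p\,d\bar\sigma\le Z/2$. Suppose that $Q_0(S\times S^c)\ge\Phi\,\bar\sigma(S)$ for all Borel $S\subseteq\{\max\{g,h\}>t_0\}$. Then*
$$D:=\int\Psi(g(a),h(b))\,dQ\gtrsim\min\{\Phi^2,\Phi/\Gamma\}\,Z .$$

*Proof.* Put $G=\max\{g,h\}^p$. Integrating over its level sets gives
$$\int|G(a)-G(b)|\,dQ_0\ge2\Phi\int(G-t_0^p)_+\,d\bar\sigma\ge\Phi Z .$$
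Also $|G(a)-G(b)|\le|g(a)^p-h(b)^p|+|h(a)^p-g(b)^p|$. Since $Q_0$ is symmetric and $\int(g(a)^p-h(b)^p)\,dQ_0\ge0$, it follows that
$$\Phi Z\le4\int(g(a)^p-h(b)^p)_+\,dQ_0 . \tag{11}$$

Write $x=g(a)$ and $y=h(b)$. Where $y\le e^{-s}x$,
$$\Psi(x,y)\ge\frac{x^p}2\int_{\log2}^se^{-(p-1)\tau}\,d\tau\gtrsim x^p\min\Big\{s,\frac1{p-1}\Big\}\ge\frac{x^ps}\Gamma .$$
By (1), this region contributes $O(\Gamma D)$ to (11).

Where $e^{-s}x<y<x$, we have $\Psi\ge x^{p-2}(x-y)^2/2$, and so $(x^p-y^p)^2\le8x^p\Psi$. By Cauchy–Schwarz and (1), this region contributes at most $C\sqrt D\,(\int sx^p\,dQ_0)^{1/2}$, with the integral taken over the region. For Running SB that integral is at most $2Z$. For Original SB, put $s_a=\sqrt n\,c_a$ and $s_b=\sqrt n\,c_b$. Distinguishing which is larger, we have on this region
$$sx^p\le(2+2s_a)\,g(a)^p+(2+2s_b)e^{4+4s_b}\,h(b)^p .$$
The Gaussian tail in (1), applied at $a$ and at $b$ respectively, bounds the integral by $CZ$.

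Thus $\Phi Z\lesssim\Gamma D+\sqrt{DZ}$, which proves the lemma. $\square$

**Lemma 9.** *If $f\in L^2(\bar\sigma)$ has mean zero, then $\|Pf\|_2\le(1-c/(n\rho)^2)\|f\|_2$.*

*Proof.* It suffices to bound the quadratic form of $P$ on bounded functions. Subtract a median from $f$. Apply Lemma 8 with $p=2$, $t_0=0$, $\Phi=c/(n\rho)$, and $g=h$ equal to the positive or the negative part. Since $\Gamma\le5\sqrt n$, adding the two estimates gives
$$\int(f(a)-f(b))^2\,dQ\gtrsim(n\rho)^{-2}\,\mathrm{Var}(f). \tag{12}$$
This controls the top of the spectrum.

For the bottom, put $\mathcal E=\int(f(a)+f(b))^2\,dQ$. We claim that there is a function $0\le\eta\le1$ with
$$\int\eta\,d\bar\sigma\ge1/e,\qquad\mathcal E\gtrsim(n\rho)^{-2}\int\eta f^2\,d\bar\sigma .$$

For Original SB, let $\eta$ be the holding probability. We have $4/(c_a+c_b)\le1/c_a+1/c_b$ and $\int(e_n/c_a)\,dQ_0=1$. So the mean acceptance probability is at most $1/2$, and the claim follows from the diagonal part of $Q$.

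For Running SB, keep in (3) only the slices that meet $(1-1/n)\mathcal X$. Let $\eta$ be the marginal density of the resulting part of $Q_0$. Applying (3) to $(1-1/n)\mathcal X$ shows that this part has mass at least $(1-1/n)^{n-1}\ge1/e$. Each retained slice contains a disc of radius $r/n$, so Lemma 5 proves the claim.

Applying (12) to $|f|$ gives $\mathrm{Var}(|f|)\lesssim(n\rho)^2\mathcal E$. Moreover,
$$\|f\|_1^2/e\le2\int\eta f^2\,d\bar\sigma+2\,\mathrm{Var}(|f|).$$
Hence $\|f\|_2^2\lesssim(n\rho)^2\mathcal E=2(n\rho)^2\langle f,(I+P)f\rangle$, which controls the bottom of the spectrum. $\square$

**Proposition 2.** *Let $g\le e^H$ be a probability density, let $0<\delta\le1/2$, and let $N\ge C\rho^2(n^2\log(1/\delta)+H)$. There is a probability density $\tilde g$ with $P^Ng\ge(1-\delta)\tilde g$ and $\|\tilde g-1\|_2\le\delta$. For Running SB, one can take $\tilde g=P^Ng$.*

*Proof.* For a bounded density $f$, put $Z=\|f\|_p^p$ and $L_p(f)=(\log Z)/(p-1)$. This quantity is at most $\log\|f\|_\infty$ and does not increase under $P$.

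Apply Lemma 8 to the pair $(f,Pf)$ with $t_0=(Z/2)^{1/(p-1)}$. The condition on $t_0$ holds because $\min\{f,t_0\}^p\le t_0^{p-1}f$. The conditional mean of $f(a)$ given $b$ under $Q$ is $Pf(b)$, so $D=(Z-\|Pf\|_p^p)/(p-1)$. By Markov's inequality, $\{\max\{f,Pf\}>t_0\}$ has measure at most $2/t_0$. Therefore
$$L_p(Pf)\le L_p(f)-c\min\{\Phi^2,\Phi/\Gamma\}, \tag{13}$$
where $\Phi$ is any lower bound from Theorem 2 that is valid for all sets of measure at most $2^{p/(p-1)}e^{-L_p(f)}$.

*First stage.* Take $p=2$ for Running SB and $p=1+1/\sqrt n$ for Original SB, so that $\Gamma\le5$. Put $C_1=C_0+2$. While $L_p\ge C_1n$, we may take $\Phi=c/\rho$ in (13). After $O(1+\rho^2H)$ steps, the current density $f$ has $L_p(f)\le C_1n$.

For Original SB, now discard the part of $f$ on $\{f>t\}$, where $t=e^{C_1n}\delta^{-\sqrt n}$. Its mass is at most $Zt^{1-p}\le\delta$. Normalize the remainder and continue with it. In both variants we now have a density with $L_2\lesssim n+\sqrt n\log(1/\delta)$.

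*Second stage.* Take $p=2$, so that $\Gamma\le5\sqrt n$. While $L_2\ge3$, the relevant sets have measure at most $4e^{-L_2}\le e^{-L_2/2}\le 1/2$. We may take $\Phi=c\min\{L_2,\sqrt n\}/(n\rho)\le1/\sqrt n$. Each step then lowers $L_2$ by at least
$$c\min\{L_2^2,n\}/(n\rho)^2 .$$
It takes $O(n^2\rho^2\log(1/\delta))$ steps to bring $L_2$ below $\max\{\sqrt n,3\}$. From then on, $1/L_2$ rises by at least $c/(n\rho)^2$ per step until $L_2<3$. This takes $O(n^2\rho^2)$ steps.

*Third stage.* Lemma 9 reduces the $L^2$ distance from 1 to $\delta$ in $O(n^2\rho^2\log(1/\delta))$ further steps. $\square$

*Proof of Theorem 1.* The function $h(w)=\mathbb P\{x_0\in\mathcal A\mid w_0=w\}/\Pi(\mathcal A)$ is a probability density bounded by $1/\Pi(\mathcal A)$. Suppose first that $w_0$ has density $g\le e^H$. Split $N=N_1+N_2$ into nearly equal parts. By self-adjointness,
$$\frac{\mathbb P\{x_N\in\mathcal A\}}{\Pi(\mathcal A)}=\langle P^{N_1}g,P^{N_2}h\rangle .$$
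Apply Proposition 2 to both factors with accuracy $\delta/4$. The resulting densities satisfy
$$|\langle\tilde g,\tilde h\rangle-1|=|\langle\tilde g-1,\tilde h-1\rangle|\le\delta^2/16 .$$
The ratio is thus at least $(1-\delta/4)^2(1-\delta^2/16)\ge1-3\delta/4$. For Running SB it is also at most $1+\delta^2/16$.

Now let $w_0$ be a fixed point. Each proposal from $w_0$ is accepted with overall probability at least $e_n/2$. So a first move occurs within $O(\sqrt n\log(1/\delta))$ iterations, except with probability $\delta/4$. That move has length at least $d_0$. Given its time, the landing point has density at most
$$\frac{2\Sigma}{\kappa_{n-1}d_0^{n-1}}\le4\sqrt{2n}\Big(\frac R{d_0}\Big)^{n-1}\le e^{2H},$$
where we used $\Sigma\le n\kappa_nR^{n-1}$ and $d_0\le R$. The previous case applies from that time on and gives (5). Running SB moves at once, so its upper bound carries over as well.

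Finally, apply (5) to all sets with $\Pi(\mathcal A)\ge\delta$. For these sets, the last term of (4) is absorbed by the first. This gives $\mathbb P\{x_N\in\mathcal A\}\ge\Pi(\mathcal A)-\delta$, an inequality that is trivial for all other sets. The total variation bound follows. $\square$

## 4 Worst-case analysis

We now show that no term of (4) can be reduced by more than a constant factor, even for the exponential scales used by Chan et al. (2020).

**Theorem 3.** *There are universal $c,n_0$ with the following property. Let $n\ge n_0$ and $\rho\ge48$, and fix either variant. In each case below, there are a polytope with $R/r=\rho$, a scale law $\mathrm{Exp}(\lambda)$, a start, a set $\mathcal A$ and an $N$ with the stated properties for which (5) fails.*

*(a) For any $0<\delta\le1/20$: the start has cost at most $\log3$, $\Pi(\mathcal A)\ge\delta$, and $N\ge c\rho^2n^2\log(1/\delta)$.*

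*(b) For $\delta=1/2$: the start is a fixed point of cost at most $H$, $\Pi(\mathcal A)\ge1/3$, and $N\ge c\rho^2H$.*

*(c) For $\delta=1/2$: the start has cost at most $\log3$, $\Pi(\mathcal A)\ge e^{-H}$, and $N\ge c\rho^2H$.*

*In (b) and (c), $H$ is any number with $4n\log\rho\le H\le(\rho/24)^{n/4-3}$.*

### 4.1 Instances and methods

Write points as $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and put $\alpha=3/\rho$. We use the cylinder $\{|t|\le1,\ |y|\le\alpha\}$ and the truncated cone
$$\{t_*\le t\le1,\ |y|\le\alpha t\},\qquad t_*=e^{-H/(2n)}\le\rho^{-2}.$$
About the centers $(0,0)$ and $(1/2,0)$ respectively, each has a ratio of outer to inner radius strictly below $\rho$. For the cone we take $R=1$.

It suffices to prove strict inequalities for $w_N$ on these bodies, for sets cut out by a threshold on $t$. To see this, replace the round cross-section by inscribed polytopes converging to it, and identify the boundaries by radial projection. The normals converge almost everywhere. So do the surface densities, proposal densities and acceptance probabilities. By Scheffé's lemma and induction, the law of $w_N$ converges in total variation for each fixed $N$.

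Fix a close approximation and let $\mathcal A$ be the part of its complement cut out by the same threshold. As $\lambda\to\infty$, we have $x_N-w_N\to0$ in probability. The threshold has boundary measure zero, so the strict inequalities pass to $x_N$ and $\Pi$.

We represent a proposed direction by $v=(v_1,v')\in\mathbb R\times\mathbb R^{n-1}$, with inward normal component $z$. Its law is $\gamma$ weighted by $\sqrt{2\pi}\,z_+$ for Running SB and by $2\cdot\mathbf 1\{z>0\}$ for Original SB. Call $v$ *regular* if $|v'|\ge8\alpha|v_1|$. For $j=\lfloor n/4\rfloor$, the Gaussian moments satisfy
$$\mathbb E_\gamma v_1^{2j}\;\mathbb E_\gamma|v'|^{-2j}=\prod_{i=1}^j\frac{2i-1}{n-1-2i}\le1,\qquad\mathbb E_\gamma|v'|^{-8}\lesssim n^{-4}.$$
Markov's inequality and Cauchy–Schwarz then give, for a proposal from any boundary point with a unique normal,
$$\mathbb P\{v\text{ is not regular}\}\lesssim(24/\rho)^j,\qquad\mathbb E\big[v_1^2z^2/|v'|^4\big]\lesssim n^{-2}. \tag{14}$$

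### 4.2 A cylinder

This example is due to Dieker and Vempala (2015). We extend it to both variants and to small $\delta$.

*Proof of Theorem 3(a).* A chord from the lateral surface changes $t$ by at most $2\alpha|v_1|z/|v'|^2$. A chord joining the two ends is not regular. By (14) and the symmetry of $Q$,
$$\int(t(a)-t(b))^2\,dQ\lesssim(n\rho)^{-2}.$$
The function $t$ has mean zero and $\|t\|_2^2\ge1/3$. Start from the density $1+t\le2$. For even $N$, Jensen's inequality for the spectral measure of $t$ gives
$$\mathbb E\,t(w_N)=\langle t,P^Nt\rangle\ge\tfrac13\exp\big(-CN/(n\rho)^2\big).$$
This exceeds $2\delta$ for some even $N\ge c\rho^2n^2\log(1/\delta)$. On the other hand,
$$\mathbb E\,t(w_N)=\int_{-1}^1\big(\bar\sigma\{t<\tau\}-\mathbb P\{t(w_N)<\tau\}\big)\,d\tau .$$
So the integrand exceeds $\delta$ for some $\tau\in(-1,1)$, and $\{t<\tau\}$ is the required set. $\square$

### 4.3 A truncated cone

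*Proof of Theorem 3(b) and (c).* First consider SB on the infinite cone $\{|y|\le\alpha t\}$, with all proposals that are not regular rejected. By invariance under rotations and dilations, $\log t$ performs a random walk. Let $\zeta$ be its increment. Solving for the other endpoint of a regular chord gives
$$\frac{\Delta t}t=\frac{2\alpha\sqrt{1+\alpha^2}\,v_1z}{|v'|^2-\alpha^2v_1^2}.$$
Thus $\mathbb E\zeta_+^2\lesssim(n\rho)^{-2}$ by (14).

This chain is reversible for surface measure, whose image under $\log t$ is proportional to $e^{(n-1)\tau}d\tau$. Hence the law of $\zeta$ on the negative half-line is the reflection of its law on the positive half-line, weighted by $e^{-(n-1)\zeta}$. It follows that
$$0\le\mathbb E\zeta=\mathbb E\big[\zeta_+(1-e^{-(n-1)\zeta_+})\big]\lesssim\frac1{n\rho^2},\qquad\mathbb E\zeta^2\lesssim\frac1{n^2\rho^2}. \tag{15}$$

Now run SB on the truncated cone for $N=\lfloor c'\rho^2H\rfloor$ steps, from a point with $t\le3t_*$. By (14) and the upper bound on $H$, all proposals are regular except with probability $O(c')$. A regular chord satisfies $8\alpha|\Delta t|\le|\Delta y|\le\alpha(2t+|\Delta t|)$, so $|\Delta t|\le t/2$. The chain therefore agrees with the one on the infinite cone while $2t_*<t\le1/2$. Use its increments at those times and independent copies of $\zeta$ at all other times. This gives an i.i.d. sequence $\zeta_1,\dots,\zeta_N$.

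If all proposals are regular and the chain reaches $t>1/2$, then some block of consecutive $\zeta_i$ has sum at least
$$\log\frac1{6t_*}\ge\frac H{4n}.$$
By (15), the total drift is at most $H/(8n)$ when $c'$ is small. Some centered partial sum must then have absolute value at least $H/(16n)$. By Kolmogorov's maximal inequality, this has probability $O(c'/H)$. For a small universal $c'$, we conclude that
$$\mathbb P\{t(w_N)>1/2\mid w_0\}\le1/10\qquad\text{whenever }t(w_0)\le3t_* . \tag{16}$$

Put $S_1=\{t<3t_*\}$ and $S_2=\{t>1/2\}$. The lateral area of the infinite cone up to height $t$ is proportional to $t^{n-1}$ and exceeds the area of the cross-section there. Hence $\bar\sigma(S_2)>1/2$ and $\bar\sigma(S_1)\ge t_*^{n-1}>e^{-H}$.

For (b), start at $(t_*,0)$ and use the set $S_2$. In close polytope approximations $d_0\ge\alpha t_*/2$, so the cost is at most $n\log(2\rho)+H/2\le H$. The claim follows from (16).

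For (c), start from $\bar\sigma$ conditioned on $S_2$ and use the set $S_1$. By reversibility and (16),
$$\mathbb P\{w_N\in S_1\}\le\frac{\bar\sigma(S_1)}{10\,\bar\sigma(S_2)}<\frac{\bar\sigma(S_1)}5 .\qquad\square$$

## 5 Conclusion

We have replaced the asymptotic coverage guarantee for Complement Shake-and-Bake with a relative, finite-time guarantee that holds from any point in the relative interior of a facet. Accuracy, initialization and the rarity of the target region contribute additively, and each contribution has the optimal worst-case order over the ranges in Theorem 3. We have not optimized the universal constants, so the result describes how a run must scale rather than giving a practical stopping rule.
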